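# A Normal Form for Federated Split Learning with a Fixed Server and Fresh Samples: Auxiliary Networks with Triggered Uploads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated split learning (FSL) lets small devices train the first layers of a large model. To save communication, recent methods replace the server's feedback by a small auxiliary network and upload only part of the smashed data. We show that this design can reproduce the accuracy of any other protocol in the following setting. The server holds a fixed model from an arbitrary family. There are $T$ client sessions, each with $L$ fresh IID samples and $S$ bits for storage and messages. The unknown law of the labeled smashed data is at most twice a known reference law and has the same label marginal. Suppose that some protocol chooses between a candidate client model and the reference model with worst-case regret $\varepsilon$. Then an auxiliary network with $5S+O(\log L)$ bits of weights, which triggers $O(TS\log L+L)$ sample uploads in expectation, estimates the end-to-end loss to within $O(\varepsilon)$. It also estimates the end-to-end gradient of any stochastic client model with bounded score. The construction is information-theoretic, and it saves uploads when $L\gg S\log L$ and $T\gg1$. For balanced binary classifiers, we deduce a lower bound for all such protocols in terms of how well the server can be distilled. For servers that multiply $k$ entries of $D$ stored signs, an auxiliary network recovers a fraction $(\Theta(S/D))^k$ of the value of each sample, up to factors of order $k\log D$ and $\log L$.

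## I. Introduction

Federated learning [1] trains a model on data that remain with the clients, but every client must hold the whole model. Split learning [2] and federated split learning (FSL) [3] leave only the first layers on the device. The price is traffic: each mini-batch sends smashed data to the server and waits for a gradient.

Han et al. [4] remove the wait by attaching a small auxiliary network to the client, which supplies a local loss. The CSE-FSL method of Mu and Shen [5] also keeps a single server model and uploads only a fraction of the mini-batches. Their experiments show that much of the accuracy can survive when the auxiliary network is small and uploads are rare. Their analysis treats the client loss and the server loss separately.

This leaves two questions about the design itself. First, is an auxiliary network with occasional uploads the right use of a client's storage and bandwidth? A client could instead compress whole batches jointly, compare samples with one another, or follow adaptive instructions from the server. Second, what determines how large the auxiliary network has to be?

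In this paper we study both questions for a fixed server model, fresh IID samples, and smashed data whose law is dominated by a known reference law. Our contributions are as follows.

- We prove a normal-form theorem for **every** family of server models. Any protocol that chooses between a candidate and a reference client model can be replaced by a non-adaptive one built from an auxiliary loss and an upload trigger. The regret grows by at most a universal constant. The auxiliary weights take $5S+O(\log L)$ bits, and each session uploads $O(S\log L+L/T)$ samples on average.
- We show that the same auxiliary network gives gradient estimates for the **end-to-end** loss of any stochastic client model with bounded score.
- For balanced binary classifiers, we bound the sample efficiency of every protocol by an upload term plus the squared correlation between the server and its best $O(S+\log L)$-bit student.
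- We evaluate this bound for servers with interactions of order $k$, and give an explicit protocol that nearly attains it when $TS\ge L$.

The normal form differs from CSE-FSL in two ways. The server writes the auxiliary weights, and the auxiliary network decides which samples are uploaded.

Section II reviews related works. Section III gives the model, and Section IV describes the normal form. Section V states the results, and Section VI concludes. All proofs are in the appendices.

## II. Related Works

**Auxiliary networks in FSL.** Local training signals go back to synthetic gradients [6] and decoupled greedy learning [7], and were brought to FSL in [4], [5]. The closest method to ours is FSL-SAGE [8], where the server fits the auxiliary model to its own cut-layer gradients. Its convergence bound depends on how well the chosen auxiliary class fits those gradients. Further designs appear in [9], [10]. These works analyze particular algorithms and do not compare them with all protocols under the same budget.

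**Estimation under communication and memory limits.** Barnes, Han and Özgür [11] bound the trace of the Fisher information in an $S$-bit message. Their bound is linear in $S$ for sub-Gaussian scores and exponential in $S$ under a variance condition alone. Sharp bounds are also known for interactive parametric estimation [12], discrete distributions with several samples per user [13], correlation estimation [14], and streaming entropy estimation [15]. Our Lemma 1 is an operator inequality that needs no tail condition, and its right-hand side can be implemented as a protocol. In spirit, Proposition 1 is closest to the theorem of Li, Nguyen and Woodruff [16] that turnstile streaming algorithms can be replaced by linear sketches. Powers of a memory ratio, like the one in Proposition 4, occur in streaming bounds for sparse parities [17], [18].

**Ideas used in the proofs.** Our estimator has the form of an augmented inverse-probability-weighted estimator [19], as in active inference [20]. Turning a two-point lower bound into a linear estimator by duality follows Donoho and Liu [21] and Polyanskiy and Wu [22]. Revealing a random part of the data to return to a simpler distribution is used in [14]. We also use Rudelson's covariance argument [23] and the rounding scheme of QSGD [24].

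## III. Federated Split Learning under a Resource Budget

**Table I: Notations**

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $X=(U,Y)$ | Smashed data and label | $T$ | Number of client sessions |
| $w$, $\ell_w$ | Server model and its loss | $L$ | Samples per session |
| $P_0$, $P$ | Reference and candidate laws of $X$ | $S$ | Bits per session, each direction |
| $a$, $\pi$ | Auxiliary loss and upload trigger | $N=TL$ | Total number of samples |

Throughout, $T,S\ge1$ and $L\ge2$ are integers.

### A. The Client Selection Problem

A client model maps an input $Z$, possibly at random, to smashed data $U$. The pair $X=(U,Y)$ takes values in a finite set $\mathcal X$, which may be arbitrarily large. A server model $w\in\mathcal W$ defines a loss $\ell_w:\mathcal X\to\mathbb R$. The family $\{\ell_w\}$ is public and arbitrary, and only the server knows $w$. A client model under which $X$ has law $P$ has end-to-end loss

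$$F_w(P)=\mathbb E_P\,\ell_w(X).$$

A reference client model has a known law $P_0$ with support $\mathcal X$. A candidate client model has an unknown law in

$$\mathcal P=\{P:\ P\le 2P_0,\ \text{and } P,P_0 \text{ have the same label marginal}\}.$$

We consider the most elementary training task, which is to deploy the better of these two models. The regret of a protocol is

$$\varepsilon(w)=\sup_{P\in\mathcal P}\ |F_w(P)-F_w(P_0)|\cdot\Pr(\text{the worse model is chosen}).\tag{1}$$

Every $P\in\mathcal P$ does arise from two client models on common data. Draw $Y$, draw one smashed value from $P(\cdot\mid Y)$ and another independently from $P_0(\cdot\mid Y)$, and let $Z$ be the pair. The second value can be generated from $Y$ with public randomness, so it suffices to give the clients samples from $P$.

### B. General Protocols

A **$(T,L,S)$-protocol** has public randomness $\omega$ and runs $T$ sessions. Session $t$ proceeds as follows.

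1. The server sends $m_t\in\{0,1\}^S$, which is any function of $w$, $\omega$ and the earlier replies.
2. A client draws fresh independent samples $X_{t1},\dots,X_{tL}\sim P$.
3. The client replies with $\varphi_t(\omega,m_t,X_{t1},\dots,X_{tL})\in\{0,1\}^S$, where $\varphi_t$ is an arbitrary rule that does not depend on $w$.

The server then makes its choice. Computation is unrestricted, and so is the client's memory within a session.

This model covers $n$ clients that run $R$ rounds, keep $S_1$ bits between rounds, and in each round download $S_2$ bits and then upload $S_2$ bits. To see this, take $T=nR$ and $S=S_1+S_2$, and append the stored state to both messages.

### C. Challenges

A reply can depend on all $L$ samples in any way, whereas a local loss sees one sample at a time. The server can also adapt each message to everything it has learned. Finally, the replacement must use one architecture for all $w$, since an architecture that depended on $w$ could simply contain the server model.

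## IV. Auxiliary Networks with Triggered Uploads

### A. Auxiliary Network

A **$b$-bit auxiliary architecture** maps a public random seed and a weight string in $\{0,1\}^b$ to two functions: a local loss $\mathcal X\to\mathbb R$ and a trigger $\mathcal X\to(0,1]$. The map does not depend on $w$. We count the bits of the weights. As with the reply rules of a general protocol, we do not count the cost of describing or evaluating the public map.

### B. The Auxiliary Protocol

**Step 1: model download.** Before any sample is drawn, the server chooses a weight string and a scale factor for each session $t$. They determine a scaled local loss $a_t$ and a trigger $\pi_t$. The server also fixes a correction function $g:\mathcal X\to\mathbb R$ and a constant $\bar c$, which it keeps.

**Step 2: local loss.** The client reads its samples once and accumulates $\sum_j a_t(X_{tj})$.

**Step 3: triggered upload.** The client uploads each $X_{tj}$ independently with probability $\pi_t(X_{tj})$. Let $I_{tj}$ indicate this event.

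**Step 4: aggregation.** The client sends its sum, and the server forms

$$\widehat F=\bar c+\frac1N\sum_{t=1}^T\sum_{j=1}^L\big[a_t(X_{tj})+I_{tj}\,g(X_{tj})\big].\tag{2}$$

It chooses the candidate if $\widehat F<F_w(P_0)$.

No download depends on a reply, and (2) is a sum. The sessions can therefore run in parallel, and their messages can arrive in any order.

## V. Performance Analysis

Below, $c$ and $C$ denote positive universal constants.

### A. Accuracy and Convergence Analysis

**Assumption 1.** The server model is fixed, and every session uses fresh IID samples.

**Assumption 2.** The law of the samples belongs to $\mathcal P$.

Our main result is the following.

**Proposition 1 (normal form).** *Let Assumptions 1 and 2 hold. Take any family $\{\ell_w\}$ and any $(T,L,S)$-protocol with regret $\varepsilon(w)$. There is an auxiliary architecture with*

$$b\le 5S+\lceil2\log_2L\rceil$$

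*and, for every $w$, a randomized choice in Step 1 such that, for all $P\in\mathcal P$,*

$$\mathbb E\big(\widehat F-F_w(P)\big)^2\le C\,\varepsilon(w)^2,\qquad \mathbb E\sum_{t,j}I_{tj}\le 2T\big(S\ln(2L)+1\big)+2L.\tag{3}$$

*In particular, the auxiliary protocol has regret at most $\sqrt C\,\varepsilon(w)$.*

The comparison holds for each server model separately. No constant depends on the size of that model, on the loss, or on $|\mathcal X|$. The proof shows that an $S$-bit summary of $L$ samples carries, up to a constant factor, no more Fisher information than $S$ feature averages and about $S\ln L$ selected samples.

The hypothesis concerns only a choice between two models, but the resulting network can also train a client with many parameters. Let a client model $x$ draw $U\sim p_x(\cdot\mid Z)$. Write $P_x$ for the law of $X$, $F(x)=F_w(P_x)$ for the end-to-end loss, and $\mathbf s=\nabla_x\ln p_x(U\mid Z)$ for the score.

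**Assumption 3.** The probabilities $p_x$ are positive and differentiable in $x$, with $|\mathbf s|\le G$. Every $P_x$ lies in $\mathcal P$, and $F$ is $\beta$-smooth.

For each uploaded sample, let the server return the scalar $g(X_{tj})$. The clients accumulate the terms of

$$\widehat{\nabla}=\frac1N\sum_{t,j}\mathbf s_{tj}\big[a_t(X_{tj})+I_{tj}\,g(X_{tj})\big],\tag{4}$$

and their sums are aggregated as client updates usually are.

**Proposition 2 (end-to-end gradients).** *Under Assumptions 1–3, the auxiliary protocol of Proposition 1 satisfies $\mathbb E|\widehat\nabla-\nabla F(x)|^2\le CG^2\varepsilon(w)^2$. If each step $x_{k+1}=x_k-\widehat\nabla/\beta$ uses a new run of $T$ sessions, then*

$$\frac1K\sum_{k=1}^K\mathbb E|\nabla F(x_k)|^2\le\frac{2\beta\,(F(x_1)-\inf F)}K+CG^2\varepsilon(w)^2.$$

No assumption is made that the auxiliary network approximates the server.

### B. Communication and Storage Analysis

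**Table II: Cost of one session in Proposition 1**

| Method | Download | Upload | Client working memory | Adaptive |
|---|---|---|---|---|
| General protocol | $S$ bits | $S$ bits | Unrestricted | Yes |
| Auxiliary protocol | $b$ bits, one scalar | One scalar, $O(S\log L+L/T)$ samples on average | $b$ bits, two scalars, the current sample | No |

The conversion allows $O(\log L)$ uploaded *samples* for each *bit* of the original budget. When $TS\ge L$ and a sample takes $q$ bits, the traffic therefore grows by a factor $O(q\log L)$, apart from the scalars. Proposition 2 adds one returned scalar per upload and the usual cost of storing and aggregating a client update.

We next ask how large the auxiliary network must be. Let $Y\in\{\pm1\}$, and under $P_0$ let $Y$ be uniform and independent of $U\sim\mu$. Let each server model be a classifier $f_w$ with values in $\{\pm1\}$ and $\mathbb E_\mu f_w=0$, and let $\ell_w(u,y)=\mathbf 1\{f_w(u)\ne y\}$. For a prior on $w$, define

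$$\rho(b)=\sup_{\mathcal T}\ \mathbb E_w\max_{\tau\in\mathcal T}\big(\mathbb E_\mu[\tau f_w]\big)^2.$$

The supremum is over sets $\mathcal T$ of at most $2^b$ functions with $\mathbb E_\mu\tau^2\le1$. Thus $\rho(b)$ is the mean squared correlation achieved by the best distillation of the server into $b$ bits.

**Proposition 3 (distillation bound).** *In this setting, for every prior and every $(T,L,S)$-protocol,*

$$\mathbb E_w\,\varepsilon(w)\ge\frac{c}{\sqrt{N\eta}},\qquad \eta=\min\Big\{1,\ \rho(4S+2\log_2L)+\frac{S\ln(2L)}L+\frac1T\Big\}.$$

A server that receives all the samples has regret $O(N^{-1/2})$. Hence $\eta$ bounds, up to a constant, the fraction of the samples that any protocol can put to use.

As an example, let $d\ge2$ and let $U=(u_0,u_1,\dots,u_k)$ be uniform on $\{\pm1\}\times[d]^k$. The server holds $D=kd$ signs and computes

$$f_w(u)=u_0\prod_{i=1}^k w_{i,u_i}.\tag{5}$$

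This is an embedding layer followed by an interaction of order $k$. A labeled sample takes $q=2+k\lceil\log_2d\rceil$ bits. Let $\varepsilon^*$ be the infimum of $\max_w\varepsilon(w)$ over all $(T,L,S)$-protocols.

**Proposition 4 (servers of order $k$).** *Suppose that $S\ge2q$, $S\ge2\lceil\log_2(2L+1)\rceil$ and $TS\ge L$. For the family (5),*

$$\frac{c}{N\min\left\{1,\left(\frac{20S}D\right)^k+\frac{S\ln(2L)}L\right\}}\ \le\ (\varepsilon^*)^2\ \le\ \frac{Cq}{N\min\left\{1,\left(\frac S{2D}\right)^k+\frac SL\right\}}.$$

The contributions of the auxiliary network and of the uploads add. For $k=1$, the first is proportional to the ratio of the two model sizes. For $S\le D/40$, it is at most $2^{-k}$. Parameter counts alone therefore do not determine whether an auxiliary network is large enough.

## VI. Conclusions

For a fixed server model, fresh IID samples and laws in $\mathcal P$, every protocol for client selection can be replaced by an auxiliary loss and an upload trigger, at a constant loss in regret. This gives a general justification for the architecture of [4], [5], and it reduces lower bounds for arbitrary protocols to questions about distillation.

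Several questions remain open. We do not analyze the training of the server model, non-IID clients, or reuse of samples across sessions beyond what fits in the $S$ bits. The general architecture is obtained from minimax theorems, so it need not be efficiently computable, and its constants are large. For wide cuts, it would also be valuable to reduce the factor $q$ in the traffic.

## Appendix A: Proof of Proposition 1

We write $\mathbb E_0$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the expectation, inner product and norm in $L^2(P_0)$. The Euclidean norm is $|\cdot|$. A function $\pi$ is identified with the operator of multiplication by $\pi$. Put

$$\alpha=\min\{1,\ S\ln(2L)/L\},\qquad \mathcal B=\{h:\ |h|\le\tfrac12,\ \mathbb E_0[h\mid Y]=0\}.$$

For $h\in\mathcal B$, the law $P_h=(1+h)P_0$ belongs to $\mathcal P$.

Let $X_1,\dots,X_L$ be IID with law $P_0$. For a statistic $M=M(X_1,\dots,X_L)$ and a scalar or vector function $e$ on $\mathcal X$, define

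$$J_M(e)=\mathbb E\,\Big|\mathbb E\Big[\sum_{j=1}^L\big(e(X_j)-\mathbb E_0e\big)\,\Big|\,M\Big]\Big|^2.$$

This is a nonnegative quadratic form, additive over the coordinates of $e$. By Jensen's inequality,

$$J_M(e)\le L\,\mathbb E_0|e|^2.\tag{6}$$

### 1. The information in a short message

**Lemma 1.** *Suppose that $M$ takes at most $2^S$ values. There are a self-adjoint operator $A$ with $0\preceq A\preceq \mathrm{Id}$ and $\operatorname{tr}A\le S$, and a function $\pi:\mathcal X\to[0,1]$ with $\mathbb E_0\pi\le\alpha$, such that*

$$J_M(h)\le322\,L\,\langle h,(A+\pi)h\rangle\qquad\text{for all }h\in L^2(P_0).$$

*Proof.* If $\alpha=1$, take $A=0$ and $\pi=1$, and use (6). Assume now that $\alpha<1$.

The admissible pairs $(A,\pi)$ form a compact convex set. So do the positive semidefinite operators $\Sigma$ of trace one. Regard $J_M$ as an operator and apply the minimax theorem to $\operatorname{tr}\big(\Sigma[J_M-322L(A+\pi)]\big)$. It then suffices to make this trace nonpositive for each $\Sigma$ separately.

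Write $\Sigma=\sum_i h_i\otimes h_i$, with orthogonal $h_i$ of nonincreasing norm. We must find $(A,\pi)$ such that

$$\sum_iJ_M(h_i)\le322L\sum_i\langle h_i,(A+\pi)h_i\rangle.\tag{7}$$

*Leading directions.* Let $A$ be the projection onto the span of the $h_i$ with $i\le S$, and put $\Lambda_1=\sum_{i\le S}\|h_i\|^2$. By (6), these functions contribute at most $L\Lambda_1$ to the left side of (7). If there are no other $h_i$, we are done with $\pi=0$. Otherwise let $e=(h_i)_{i>S}$. Orthogonality gives

$$\mathbb E_0\,ee^\top\preceq(\Lambda_1/S)\,\mathrm{Id}.\tag{8}$$

*Large samples.* Choose $\theta\ge0$ with $P_0(|e|>\theta)\le\alpha\le P_0(|e|\ge\theta)$. Let $\pi=1$ where $|e|>\theta$ and $\pi=0$ where $|e|<\theta$. Choose its value on ties so that $\mathbb E_0\pi=\alpha$. Put $\Lambda_2=\mathbb E_0[\pi|e|^2]$. Then $\Lambda_2\ge\alpha\theta^2$, and the sum on the right of (7) is at least $\Lambda_1+\Lambda_2$.

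Split $e=e'+e''$, where $e'=e\,\mathbf 1\{|e|>\theta\}$. By (6), $J_M(e')\le L\Lambda_2$.

*The remainder.* Let $v_j=e''(X_j)$ and $\Xi=\sum_j(v_j-\mathbb Ev_j)$. For each value $m$ of $M$, let $\tau_m$ be a unit vector in the direction of $\mathbb E[\Xi\mid M=m]$, chosen arbitrarily if this mean is zero. Jensen's inequality and symmetrization with independent uniform signs $\sigma_j$ give

$$J_M(e'')\le\mathbb E\max_m(\tau_m^\top\Xi)^2\le4\,\mathbb E\max_m\Big(\sum_j\sigma_j\tau_m^\top v_j\Big)^2.$$

Given the samples, each sum on the right is sub-Gaussian with variance proxy $\Gamma=\|\sum_jv_jv_j^\top\|_{\rm op}$. When $\Gamma>0$, such a variable $\zeta$ satisfies $\mathbb E\exp(\zeta^2/(4\Gamma))\le\sqrt2$. The maximum of $2^S$ squares therefore has conditional mean at most $4\Gamma\ln(2^S\sqrt2)\le5S\Gamma$. Hence

$$J_M(e'')\le20S\,\mathbb E\Gamma.$$

We use the matrix Khintchine inequality [25, Theorem 4.1.1]. For fixed symmetric $n\times n$ matrices $B_j$, it states that

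$$\mathbb E\Big\|\sum_j\sigma_jB_j\Big\|_{\rm op}\le\Big(2\ln(2n)\,\Big\|\sum_jB_j^2\Big\|_{\rm op}\Big)^{1/2}.$$

Apply it, given the samples, to $B_j=v_jv_j^\top$ on the span of the $v_j$. This span has dimension at most $L$, and $\|\sum_jB_j^2\|_{\rm op}\le\theta^2\Gamma$. Together with (8) and symmetrization, this gives

$$\mathbb E\Gamma\le L\Lambda_1/S+2\theta\sqrt{2\ln(2L)\,\mathbb E\Gamma}.$$

Thus $\mathbb E\Gamma\le2L\Lambda_1/S+8\theta^2\ln(2L)$. Since $S\ln(2L)\,\theta^2=L\alpha\theta^2\le L\Lambda_2$, we obtain $J_M(e'')\le40L\Lambda_1+160L\Lambda_2$.

The left side of (7) is therefore at most

$$L\Lambda_1+2J_M(e')+2J_M(e'')\le81L\Lambda_1+322L\Lambda_2.\qquad\blacksquare$$

### 2. From Fisher information to divergence

A *ghost* $\gamma$ consists of a uniformly random subset $\xi\subseteq[L]$ and independent values $x_j\sim P_0$ for $j\in\xi$. Let $M^\gamma$ be the statistic that overwrites the samples in positions $\xi$ with these values and then evaluates $M$.

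**Lemma 2.** *Let $h\in\mathcal B$ satisfy $L\|h\|^2\le1/44$. Let $P_h^M$ be the law of $M$ when the samples have law $P_h$. For independent ghosts $\gamma_1,\dots,\gamma_{L^2}$,*

$$\mathrm{KL}(P_h^M\,\|\,P_0^M)\le7\Big(\mathbb E\max_{l\le L^2}J_{M^{\gamma_l}}(h)+\|h\|^2\Big).$$

*Proof.* All expectations over samples are under $P_0$. Put $h_j=h(X_j)$ and $W_\theta=\prod_{j\in\xi}(1+2\theta h_j)$ for $\theta\in[0,1]$. Averaging over $\xi$ gives

$$\mathbb E_\xi\big[\mathbf 1\{j\notin\xi\}W_\theta\big]=\tfrac12\prod_{k\ne j}(1+\theta h_k).$$

Differentiating $\prod_j(1+\theta h_j)$ in $\theta$ and integrating therefore yields

$$\prod_j(1+h_j)-1=2\int_0^1\mathbb E_\xi\Big[W_\theta\sum_{j\notin\xi}h_j\Big]d\theta.$$

The KL divergence is at most the $\chi^2$ divergence, which is the second moment of the conditional expectation of the left side given $M$. Apply Jensen's inequality in $(\theta,\xi)$, and then condition also on $(X_j)_{j\in\xi}$. With the ghost $\gamma=(\xi,(X_j)_{j\in\xi})$, this gives

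$$\mathrm{KL}(P_h^M\,\|\,P_0^M)\le4\int_0^1\mathbb E\big[W_\theta^2\,J_{M^\gamma}(h)\big]d\theta.\tag{9}$$

If $|y|\le1$ and $\mathbb Ey=0$, then $\mathbb E(1+y)^4\le1+11\,\mathbb Ey^2$. Hence $\mathbb EW_\theta^4\le(1+44\|h\|^2)^L\le3$.

Let $J^*=\max_lJ_{M^{\gamma_l}}(h)$, with the $\gamma_l$ independent of $\gamma$. By exchangeability, $\Pr(J_{M^\gamma}(h)>J^*)\le L^{-2}$. By (6), $J_{M^\gamma}(h)\le L\|h\|^2$. Independence and the Cauchy–Schwarz inequality now give

$$\mathbb E\big[W_\theta^2J_{M^\gamma}(h)\big]\le\mathbb EW_\theta^2\;\mathbb EJ^*+L\|h\|^2\,(\mathbb EW_\theta^4)^{1/2}L^{-1}\le\sqrt3\,\big(\mathbb EJ^*+\|h\|^2\big).$$

Substitute this into (9) and use $4\sqrt3<7$. $\blacksquare$

### 3. What the given protocol can distinguish

Draw a *base seed* as follows. Choose $t$ uniformly from $[T]$, draw $\omega$, and record the reply rule $\varphi_t(\omega,\cdot,\cdot)$. Then draw $L^2$ independent ghosts. The base seed takes finitely many values, and its law does not depend on $w$.

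An *index* is a pair $i=(m,l)\in\{0,1\}^S\times[L^2]$. Apply Lemma 1 to the statistic $\varphi_t(\omega,m,\cdot)^{\gamma_l}$. Call the resulting operator $A_i$, and let $\pi_i=\max\{\pi,1/L,1/T\}$, where $\pi$ is the resulting function. Then

$$\mathbb E_0\pi_i\le\alpha+1/L+1/T.\tag{10}$$

Define

$$Q^*(h)=\mathbb E_{\rm seed}\max_i\ \langle h,(A_i+\pi_i)h\rangle,\qquad c_0=1/20000.$$

**Lemma 3.** *If $h\in\mathcal B$ and $NQ^*(h)\le c_0$, then $|\langle\ell_w,h\rangle|\le4\varepsilon(w)$ for every $w$.*

*Proof.* Since $\pi_i\ge1/T$, we have $L\|h\|^2\le NQ^*(h)\le1/44$, so Lemma 2 applies. Since $\pi_i\ge1/L$, we also have $\|h\|^2\le LQ^*(h)$.

Fix $w$ and consider the transcript, including $\omega$. Each server message is a function of the past, and each session uses fresh samples. Apply the chain rule, and bound the contribution of each session by its maximum over the server's message. By Lemmas 2 and 1, the KL divergence between the transcript laws under $P_h$ and $P_0$ is at most

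$$7T\big(322LQ^*(h)+LQ^*(h)\big)=2261\,NQ^*(h)\le1/8.$$

The same holds for $-h$. By Pinsker's inequality, the transcript laws under $P_h$ and $P_{-h}$ are within total variation distance $1/2$.

Now $F_w(P_{\pm h})-F_w(P_0)=\pm\langle\ell_w,h\rangle$. If this quantity is nonzero, the correct choices under the two laws are opposite. One of the two error probabilities is then at least $1/4$, and the claim follows from (1). $\blacksquare$

### 4. Decomposing the server loss

Fix $w$, and put $\varepsilon=\varepsilon(w)$ and $\lambda=4\varepsilon N/c_0$. Every $h\in\mathcal B$ satisfies

$$\langle\ell_w,h\rangle-\lambda Q^*(h)\le4\varepsilon.\tag{11}$$

If $NQ^*(h)\le c_0$, this follows directly from Lemma 3. Otherwise, apply Lemma 3 to $h\sqrt{c_0/(NQ^*(h))}$, which gives $\langle\ell_w,h\rangle\le4\varepsilon\sqrt{NQ^*(h)/c_0}\le\lambda Q^*(h)$.

A *selection rule* picks an index, possibly at random, after seeing the base seed. Each rule defines an operator $Q=\mathbb E[A_i+\pi_i]$. These operators form a compact convex set, and the maximum of $\langle h,Qh\rangle$ over this set is $Q^*(h)$.

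The function $\langle\ell_w,h\rangle-\lambda\langle h,Qh\rangle$ is concave in $h$ and affine in $Q$. By (11) and the minimax theorem, there is a selection rule whose operator $Q$ satisfies

$$\max_{h\in\mathcal B}\big[\langle\ell_w,h\rangle-\lambda\langle h,Qh\rangle\big]\le4\varepsilon.\tag{12}$$

Let $h^*$ attain this maximum, and put $\psi=2\lambda h^*$ and $r=\ell_w-Q\psi$. First-order optimality says that $h^*$ maximizes $\langle r,\cdot\rangle$ on $\mathcal B$. The value in (12) equals $\langle r,h^*\rangle+\lambda\langle h^*,Qh^*\rangle$, and both terms are nonnegative. Therefore

$$\nu:=\langle\psi,Q\psi\rangle\le16\lambda\varepsilon=\frac{64N\varepsilon^2}{c_0},\qquad\max_{h\in\mathcal B}\langle r,h\rangle\le4\varepsilon.\tag{13}$$

Let $\operatorname{med}(y)$ be a median of $r$ under $P_0(\cdot\mid Y=y)$, and put $\tilde r=r-\operatorname{med}(Y)$. The function $\frac12\operatorname{sign}\tilde r$ belongs to $\mathcal B$ once its values on ties are chosen suitably. Its inner product with $r$ is $\frac12\mathbb E_0|\tilde r|$. We conclude that

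$$\ell_w=Q\psi+\operatorname{med}(Y)+\tilde r,\qquad\mathbb E_0|\tilde r|\le8\varepsilon.\tag{14}$$

### 5. The auxiliary network

**Architecture.** The eigenvalues of $A_i$ lie in $[0,1]$ and sum to at most the integer $S$. Hence $A_i$ is a convex combination of orthogonal projections of rank at most $S$. Extend the base seed by drawing, for every index, a subspace $V_i$ of dimension at most $S$ whose projection satisfies $\mathbb E\,\Pi_{V_i}=A_i$. Fix an orthonormal basis $(e_k)$ of each subspace.

A weight string consists of an index $i$ and an integer vector $z$ with at most $S$ entries and $\sum_k|z_k|\le2S$. Its local loss is $\sum_kz_ke_k$, using the basis of $V_i$, and its trigger is $\pi_i$. For each index there are at most $2^S\binom{3S}S\le2^{4S}$ such vectors. This gives $b\le5S+\lceil2\log_2L\rceil$. Nothing in the architecture depends on $w$.

**Weights.** Each session uses an independent seed and independent randomness. The server picks $i$ by the selection rule of (12), which looks only at the base seed. Let $v$ be the coordinate vector of $\Pi_{V_i}\psi$, and take the scale factor $\delta=|v|/\sqrt S$. Round each $v_k/\delta$ to an adjacent integer $z_k$ without bias, with $z=0$ if $v=0$. Then $\sum_k|z_k|\le2S$, and the rounding adds variance at most $S\delta^2/4=|v|^2/4$.

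Set $a_t=\delta\sum_kz_ke_k$ and $\pi_t=\pi_i$. The pairs $(a_t,\pi_t)$ are IID and satisfy

$$\mathbb E[a_t+\pi_t\psi]=Q\psi,\qquad\mathbb E\|a_t\|^2+\mathbb E\langle\psi,\pi_t\psi\rangle\le\tfrac54\nu.\tag{15}$$

Let $\bar a$ and $\bar\pi$ be the averages of $a_t$ and $\pi_t$ over the sessions. The server takes

$$g=(Q\psi-\bar a)/\bar\pi,\qquad\bar c=\mathbb E_0\operatorname{med}(Y).$$

**Bounding the bias.** Given all the pairs $(a_t,\pi_t)$, the estimator (2) has mean

$$\bar c+\mathbb E_P[\bar a+\bar\pi g]=\bar c+\mathbb E_P[Q\psi].$$

The laws $P$ and $P_0$ have the same label marginal, and $P\le2P_0$. By (14), this mean differs from $F_w(P)$ by at most $16\varepsilon$.

**Bounding the variance.** Put $\Delta=Q\psi-\bar a-\bar\pi\psi$. By (15), independence across sessions, and $\pi_t^2\le\pi_t$,

$$\mathbb E\|\Delta\|^2\le\frac1T\,\mathbb E\|a_1+\pi_1\psi\|^2\le\frac{5\nu}{2T}.$$

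Since $g=\psi+\Delta/\bar\pi$ and $\bar\pi\ge1/T$,

$$\mathbb E\langle g,\bar\pi g\rangle\le2\,\mathbb E\langle\psi,\bar\pi\psi\rangle+2T\,\mathbb E\|\Delta\|^2\le7\nu.$$

Given the pairs, the summands in (2) are independent. Using $P\le2P_0$ again, the expected conditional variance is at most

$$\frac1{N^2}\sum_{t,j}\mathbb E\big[a_t(X_{tj})+I_{tj}g(X_{tj})\big]^2\le\frac4N\Big(\mathbb E\|a_1\|^2+\mathbb E\langle g,\bar\pi g\rangle\Big)\le\frac{33\nu}N.\tag{16}$$

With (13), this proves the first bound in (3), with $C=256+2112/c_0$. The second bound follows from (10) and $P\le2P_0$.

Finally, a wrong choice implies $|\widehat F-F_w(P)|\ge|F_w(P)-F_w(P_0)|$. The regret is therefore at most $\sup_P\mathbb E|\widehat F-F_w(P)|\le\sqrt C\,\varepsilon$. This proves Proposition 1. $\blacksquare$

## Appendix B: Proof of Proposition 2

Assumption 3 allows differentiation under the expectation. It gives $\nabla F(x)=\mathbb E[\mathbf s\,\ell_w(X)]$ and $\mathbb E[\mathbf s\mid Z,Y]=0$.

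Given the pairs $(a_t,\pi_t)$, the estimator (4) has mean $\mathbb E[\mathbf s\,(Q\psi)(X)]$. By (14), this equals $\nabla F(x)-\mathbb E[\mathbf s\,\tilde r(X)]$. The bias is therefore at most $16G\varepsilon(w)$. Since $|\mathbf s|\le G$, the expected conditional variance is at most $G^2$ times the left side of (16). This proves the first claim.

By smoothness, a step of size $1/\beta$ satisfies

$$F(x_{k+1})\le F(x_k)-\frac1{2\beta}|\nabla F(x_k)|^2+\frac1{2\beta}\big|\widehat\nabla-\nabla F(x_k)\big|^2.$$

Taking expectations and summing over $k$ proves the second claim. $\blacksquare$

## Appendix C: Proof of Proposition 3

Let $\chi_w(u,y)=yf_w(u)$. Then $\ell_w=(1-\chi_w)/2$, $|\chi_w|=1$ and $\mathbb E_0[\chi_w\mid Y]=0$. We use $Q^*$ and the subspaces $V_i$ of Appendix A.

Fix an extended seed. The unit sphere of each nonzero $V_i$ has a $\frac12$-net of at most $5^S$ points. Let $\mathcal T$ be the union of these nets, or $\{0\}$ if all the subspaces are zero. It has at most $10^SL^2\le2^{4S}L^2$ elements, and

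$$\max_i\|\Pi_{V_i}\chi_w\|^2\le4\max_{\tau\in\mathcal T}\langle\tau,\chi_w\rangle^2.$$

We have $\langle\tau,\chi_w\rangle=\mathbb E_\mu[\tilde\tau f_w]$, where $\tilde\tau(u)=(\tau(u,1)-\tau(u,-1))/2$ satisfies $\mathbb E_\mu\tilde\tau^2\le1$. The set $\mathcal T$ does not depend on $w$. Since $A_i=\mathbb E\,\Pi_{V_i}$, Jensen's inequality gives

$$\mathbb E_w\,\mathbb E_{\rm seed}\max_i\langle\chi_w,A_i\chi_w\rangle\le4\rho(4S+2\log_2L).$$

Also $\langle\chi_w,\pi_i\chi_w\rangle=\mathbb E_0\pi_i$, which is bounded by (10), and $Q^*(\chi_w)\le2$ always. It follows that $\mathbb E_wQ^*(\chi_w)\le4\eta$.

Put $\theta_w=\sqrt{c_0/(NQ^*(\chi_w))}$. Since $NQ^*(\chi_w)\ge L$, we have $\theta_w\le\frac12$, so $\theta_w\chi_w\in\mathcal B$. Lemma 3 gives $\theta_w/2\le4\varepsilon(w)$. By convexity of $x\mapsto x^{-1/2}$,

$$\mathbb E_w\varepsilon(w)\ge\frac18\sqrt{\frac{c_0}{4N\eta}}.\qquad\blacksquare$$

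## Appendix D: Proof of Proposition 4

**Lower bound.** Let the $D$ signs be independent and uniform. For $\mathbb E_\mu\tau^2\le1$, the function $H_\tau(w)=\mathbb E_\mu[\tau f_w]$ is a polynomial of degree at most $k$. Its $d^k$ monomials are orthonormal, so $\mathbb E_wH_\tau^2\le d^{-k}$.

The hypercontractive inequality [26, Theorem 9.21] states that a polynomial $H$ of degree at most $k$ in uniform signs satisfies $(\mathbb E|H|^{2p})^{1/p}\le(2p-1)^k\,\mathbb EH^2$ for $p\ge1$. For $b\ge k$, take $p=b/k$. Any set of at most $2^b$ functions $\tau$ then satisfies

$$\mathbb E_w\max_\tau H_\tau^2\le\Big(\sum_\tau\mathbb E_w|H_\tau|^{2p}\Big)^{1/p}\le2^k(2p)^kd^{-k}=(4b/D)^k.$$

Thus $\rho(b)\le(4b/D)^k$. The hypotheses give $4S+2\log_2L\le5S$, $S\ge k$ and $1/T\le S/L$. The lower bound follows from Proposition 3.

**Upper bound.** It suffices to estimate $\mathbb E_P\chi_w$, because the regret of the resulting choice is at most the root mean squared error. In each session, let the client upload its first $B=\min\{L,\lfloor S/(2q)\rfloor\}$ samples. This takes at most $S/2$ bits, and $B\ge\min\{L,S/(4q)\}$. Averaging $\chi_w$ over the uploads gives mean squared error at most

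$$\frac1{TB}\le\frac{4q}{N\min\{1,S/L\}}.\tag{17}$$

For a second estimator, put $s=\min\{d,\lfloor S/k\rfloor\}$ and $\kappa=(s/d)^k$, so that $\kappa\ge\min\{1,(S/(2D))^k\}$. In each session, draw independent public subsets $K_1,\dots,K_k\subseteq[d]$, each uniform among the subsets of size $s$. The server sends the $ks\le S$ signs $w_{i,j}$ with $j\in K_i$. They determine

$$a_t(u,y)=\kappa^{-1}\chi_w(u,y)\,\mathbf 1\{u_i\in K_i\text{ for }i=1,\dots,k\}.$$

The client returns the integer $\kappa\sum_ja_t(X_{tj})\in[-L,L]$, which fits in the other $S/2$ bits.

We have $\mathbb Ea_t=\chi_w$ and $\|a_t\|^2=1/\kappa$, so $\mathbb E\|\chi_w-\bar a\|^2\le1/(\kappa T)$. The server adds the average of $\chi_w-\bar a$ over the uploads to $N^{-1}\sum_{t,j}a_t(X_{tj})$. Given the subsets, this estimator is unbiased. Using $P\le2P_0$ and $L/(TB)\le4q$, its mean squared error is at most

$$\frac4{\kappa N}+\frac4{\kappa T^2B}=\frac4{\kappa N}\Big(1+\frac L{TB}\Big)\le\frac{20q}{\kappa N}.\tag{18}$$

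The smaller of (17) and (18) gives the stated upper bound. $\blacksquare$
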